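# Hardness of Learning Well-conditioned ReLU Networks with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ReLU network with one hidden layer and a linear output can be learned from Gaussian examples in polynomial time if its weight matrix is well conditioned. Daniely, Srebro and Vardi showed that this fails for two hidden layers followed by a further ReLU, and left the case of a linear output open. We prove that this case is also hard, under their assumption that local pseudorandom generators exist. The labels are exact, the first weight matrix is square and known to the learner, the second has orthonormal rows, and the output weights are ±1. The condition number of the first matrix and the width of the second layer may grow arbitrarily slowly. We also prove an unconditional statistical query lower bound of $d^{\Omega(\log d)}$ in dimension $d$.

**Keywords:** ReLU networks, hardness of learning, condition number, local pseudorandom generators, statistical queries.

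**Mathematics Subject Classification:** 68Q32, 68Q17, 68T07.

## 1 Introduction and Results

A ReLU network alternates affine maps with the activation $\psi(t)=\max\{t,0\}$, applied to each coordinate. With two hidden layers and a linear output, it computes

$$f(x)=a\cdot\psi\Big(W^{(2)}\psi\big(W^{(1)}x-\theta^{(1)}\big)-\theta^{(2)}\Big),\qquad x\in\mathbb R^d. \tag{1}$$

A learner receives independent examples $(x,f(x))$ with $x\sim N(0,I_d)$. It must find a function $\hat f$, not necessarily a network, which is close to $f$ in the Gaussian $L^2$ norm $\|\cdot\|$.

For one hidden layer, this problem is tractable when the weight vectors are linearly independent and well conditioned. Janzamin–Sedghi–Anandkumar [1], Ge–Lee–Ma [2] and Bakshi–Jayaram–Woodruff [3] gave algorithms under non-degeneracy conditions of this kind. Awasthi–Tang–Vijayaraghavan [4] obtained a polynomial-time algorithm for ReLU networks with biases.

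For two hidden layers, Daniely–Vardi [5] derived hardness from local pseudorandom generators, using a further ReLU at the output. Chen–Gollakota–Klivans–Meka [6] proved hardness with a linear output, both under the Learning with Rounding assumption and for statistical queries. These constructions are degenerate, since several first-layer neurons have parallel weight vectors.

Daniely–Srebro–Vardi [7, Theorem 3.1 and Corollary 3.1] showed that networks with two hidden layers and an output ReLU remain hard after a random perturbation of the parameters. They deduced hardness when every weight matrix has least singular value at least $1/\mathrm{poly}(d)$. Their proof uses the output ReLU to erase the values of the neurons that depend on the secret, so with a linear output it needs three hidden layers. They left open whether non-degenerate networks of the form (1) can be learned efficiently.

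We answer this question negatively, under much stronger non-degeneracy conditions. Let $\mathcal N(d,m,\kappa)$ be the class of networks (1) such that

1. $W^{(1)}\in\mathbb R^{d\times d}$ has all singular values in $[2/\kappa,2]$;
2. $W^{(2)}\in\mathbb R^{m\times d}$ has orthonormal rows, and $a\in\{-1,1\}^m$;
3. all biases have absolute value at most $2\sqrt{\log d}$;
4. every hidden neuron has a positive output with probability between $d^{-2}$ and $1-d^{-2}$;
5. $\|f\|^2\ge d^{-6}$.

Condition 4 prevents us from improving the matrices by adding neurons that almost never switch. We say that an algorithm *weakly learns* the class if, for every $f$ in it, with probability at least $3/4$ it returns $\hat f$ with

$$\|\hat f-f\|^2\le(1-d^{-1})\|f\|^2. \tag{2}$$

Thus it only has to improve slightly on the zero function. Time bounds also apply to the evaluation of $\hat f$. Our main result uses the same cryptographic assumption as [5, 7], stated as Assumption A in Section 2.

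**Theorem 1.** Suppose that Assumption A holds. For every $s>0$ there are constants $m$ and $\kappa$ such that no algorithm weakly learns $\mathcal N(d,m,\kappa)$ in time $d^s$ for all large $d$. This remains true if the algorithm is given $W^{(1)}$ and $\theta^{(1)}$.

By condition 5, squared error $\varepsilon=d^{-7}$ implies (2). Hence no algorithm reaches squared error $\varepsilon$ in time $C(m,\kappa)\,\mathrm{poly}(d,1/\varepsilon)$, whatever the function $C$ is. In particular, polynomial time is impossible as soon as the bounds on $m$ and $\kappa$ tend to infinity with $d$. Inserting identity layers before the output extends this to all greater depths. In view of [4], good conditioning therefore guarantees efficient learning with a linear output exactly when there is one hidden layer.

The same construction gives an unconditional bound.

**Theorem 2.** Let $n$ be sufficiently large and let $k$ be an integer with $20\le k\le(\log n)/10$. Put $m=4^k$, $d=3kn+3m(m+1)/2$ and $\kappa=2400k^{7/2}$. No algorithm weakly learns $\mathcal N(d,m,\kappa)$ from $d^{k/5}$ statistical queries of tolerance $d^{-k/5}$.

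For the largest $k$, this is a lower bound of $d^{\Omega(\log d)}$ with a polylogarithmic condition number.

From [5] we take the encoding of a tuple by rarely activated coordinates, the representation of a predicate by conjunctions, and the idea of making the label vanish near the thresholds. Chen–Gollakota–Klivans–Meka [6] first achieved this vanishing without an output ReLU, by a different construction.

We make parallel neurons linearly independent by giving them private input coordinates. These act as independent noise in the biases, and the condition number is inversely proportional to the standard deviation of this noise. Two ingredients make the noise harmless. First, all second-layer neurons share one public affine form $z$, and the secret only decides which of them are switched off. Each outputs $\psi(z)$ or $0$, so the effect of the noise on the label can be computed without the secret. Second, the thresholds are separated by a small multiple of $\sqrt{\log d}$. This absorbs noise of constant variance, while informative inputs keep probability at least $1/d$.

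Our results concern non-degenerate weights. They do not cover the smoothed model of [7], in which every parameter is randomly perturbed. We also do not know whether $\kappa$ in Theorem 1 can be independent of $s$.

Section 2 contains the definitions and three lemmas. Theorems 1 and 2 are proved in Sections 3 and 4.

## 2 Preliminaries

We first state the assumption, which concerns Goldreich's generator [8]. For $\sigma\in\{0,1\}^N$ and $S=(i_1,\dots,i_k)$, write $\sigma_S=(\sigma_{i_1},\dots,\sigma_{i_k})$.

**Assumption A** ([7, Assumption 2.1])**.** For every $s>1$ there are an integer $k$ and a predicate $Q:\{0,1\}^k\to\{-1,1\}$ with the following property. Let $\sigma\in\{0,1\}^N$ be uniform, and let $S_1,\dots,S_{N^s}$ be independent uniform ordered $k$-tuples of distinct indices. No probabilistic polynomial-time algorithm distinguishes $(S_i,Q(\sigma_{S_i}))_i$ from $(S_i,y_i)_i$, where the $y_i$ are independent uniform signs, with advantage greater than $1/3$ for all large $N$.

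**Definition** (statistical query, Kearns [9])**.** A statistical query is a measurable function $\Phi:\mathbb R^d\times\mathbb R\to[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $E[\Phi(x,f(x))]$.

A learner may read real numbers to any precision, at unit cost per bit. Our reduction samples Gaussians, compares them with explicit thresholds, and evaluates an explicit piecewise linear function. Polynomial precision therefore reproduces all bits that are read, except with exponentially small probability. As in [7], we describe the reduction with exact real numbers.

From now on, $n$ exceeds a sufficiently large absolute constant, and $k,q$ are integers with $1\le k\le(\log n)/10$ and $q\ge20$. Logarithms are natural. Set

$$m=4^k,\qquad d=3kn+\frac{3m(m+1)}2,\qquad \eta=\frac1{400k^3\sqrt q},\qquad \kappa=\frac6\eta,\qquad \delta=\frac{\sqrt{\log n}}{100k^3},$$

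$$M=(k+1)(2k+1),\qquad Z=M\delta,\qquad H=Z+2\delta,\qquad H'=H-(2k+2)\delta,\qquad \lambda=\frac Z{n^2}.$$

Then $H'=(2k^2+k+1)\delta$, and

$$m\le n^{1/7},\qquad n\le d\le3(k+1)n\le n\log n,\qquad M\le(\log n)^2,\qquad n^{-5/2}\le\lambda\le n^{-1}. \tag{3}$$

Let $c$ be the number that a standard Gaussian exceeds with probability $1/n$. It satisfies $1\le c\le\sqrt{2\log n}$.

**Definition** (cell)**.** A cell has three inputs $(t,\xi,\xi')$. With $u=t-c-\delta-H$, it consists of the three neurons

$$g=\psi(u+H+\eta\xi),\qquad h=\psi(u),\qquad g'=\psi(u-H'+\eta\xi').$$

We write $\varphi=g-2h+g'$.

The first lemma shows that $\varphi$ detects whether $h$ is positive and is large when $h$ is only slightly positive.

**Lemma 3.** Suppose that $|\xi|,|\xi'|\le2\sqrt{q\log n}$. Then:

- (a) $\varphi\ge0$. If $t\le c$, then $g=h=g'=0$.
- (b) If $h>0$, then $\varphi\ge(2k+1)\delta$ and $g\ge h+Z$.
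- (c) If $0<h\le\delta$, then $\varphi\ge Z$.
- (d) If $h\ge H'$, then $\varphi\le(2k+3)\delta$.

Moreover, the three biases lie in $(0,2\sqrt{\log n}]$. For standard Gaussian inputs,

$$p:=\Pr(h\ge H')\ge n^{-1-1/(3k)}, \tag{4}$$

and each of the three neurons is positive with probability between $p$ and $1/2$.

*Proof.* We compare the cell with its noiseless version. The hypothesis says that $|\eta\xi|,|\eta\xi'|\le\delta/2$. Since $\psi$ is 1-Lipschitz, for $u>0$ we have

$$\big|\varphi-(H-\min\{u,H'\})\big|\le\delta,\qquad g\ge u+H-\delta/2.$$

This gives (b), (c) and (d). For $u\le0$ we have $\varphi=g+g'\ge0$. If $t\le c$, then $u\le-H-\delta$ and all three neurons vanish. This proves (a).

The biases are $c+\delta$, $c+\delta+H$ and $c+w$, where

$$w=\delta+H+H'=(4k^2+4k+5)\delta\le0.13\,\frac{\sqrt{\log n}}k.$$

In particular, $c+w+1\le2\sqrt{\log n}$. By Mills' inequality, the derivative of $-\log\Pr(t>\alpha)$ is at most $\alpha+1/\alpha\le\alpha+1$ for $\alpha\ge1$. Therefore

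$$p=\Pr(t\ge c+w)\ge n^{-1}e^{-w(c+w+1)}\ge n^{-1-0.26/k},$$

which implies (4). Each neuron compares a centered Gaussian of variance at least $1$ with a bias in $(0,c+w]$, and the last claim follows. □

The second lemma orthogonalizes vectors by appending coordinates that are bounded from above.

**Lemma 4.** Let $U_1,\dots,U_m$ be Euclidean vectors with $|U_j|^2\le\Lambda$, where $\Lambda\ge1$. Let $R>0$ satisfy $R^2\ge\Lambda+m\Lambda^2$. Denote by $\mathcal P$ the family of subsets of $\{1,\dots,m\}$ with one or two elements. There are $\gamma_1,\dots,\gamma_m\in(-\infty,1]^{\mathcal P}$ such that the vectors $R^{-1}(U_j,\gamma_j)$ are orthonormal.

*Proof.* We use one coordinate to cancel each inner product. For $i<j$, put

$$\gamma_{i,\{i,j\}}=\operatorname{sgn}(U_i\cdot U_j),\qquad \gamma_{j,\{i,j\}}=-|U_i\cdot U_j|,$$

and put $\gamma_{j,v}=0$ when $j\notin v$. Then $\gamma_i\cdot\gamma_j=-U_i\cdot U_j$, regardless of the remaining entries $\gamma_{j,\{j\}}$. Without that entry, $(U_j,\gamma_j)$ has squared length at most $\Lambda+(m-1)\Lambda^2$. Choose $\gamma_{j,\{j\}}\le0$ to make the length equal to $R$. □

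Let $V$ be the union of disjoint blocks $V_1,\dots,V_k$ of size $n$. A *transversal* is a subset of $V$ with exactly one element in each block. We identify it with a tuple in $V_1\times\dots\times V_k$.

**Lemma 5.** For every $Q:\{0,1\}^k\to\{-1,1\}$ and $\sigma\in\{0,1\}^V$, there are sets $T_1,\dots,T_m\subset V$ and signs $a_1,\dots,a_m$ such that, for all $A\subset V$ with $|A|\le k$,

$$\sum_{j=1}^m a_j\mathbf 1[A\cap T_j=\emptyset]=\begin{cases}Q(\sigma_A)&\text{if $A$ is a transversal},\\0&\text{otherwise}.\end{cases}$$

*Proof.* We apply inclusion–exclusion. Use as indices the $4^k$ pairs $(\beta,J)$ with $\beta\in\{0,1\}^k$ and $J\subset\{1,\dots,k\}$, and set

$$a_{\beta,J}=(-1)^{|J|}Q(\beta),\qquad T_{\beta,J}=\bigcup_{b\in J}V_b\ \cup\ \bigcup_{b\notin J}\{v\in V_b:\sigma_v\ne\beta_b\}.$$

The sum in the statement equals

$$\sum_\beta Q(\beta)\prod_{b=1}^k\Big(\mathbf 1[\sigma_v=\beta_b\text{ for all }v\in A\cap V_b]-\mathbf 1[A\cap V_b=\emptyset]\Big).$$

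If $A$ misses a block, the corresponding factor is zero. Otherwise $A$ is a transversal, because $|A|\le k$, and only $\beta=\sigma_A$ contributes. □

## 3 Proof of Theorem 1

We construct a network $f_\sigma$ whose absolute value is public and whose sign is an output of the generator, except on an event of probability at most $n^{-q}$. Steps 1–4 hold for every predicate $Q$, every $\sigma\in\{0,1\}^V$, and all parameters allowed in Section 2.

**Step 1: the first layer.** Take one cell for each $v\in V\sqcup\mathcal P$, with its own input coordinates $(t_v,\xi_v,\xi'_v)$. There are $d$ inputs and $d$ neurons, and this layer does not depend on $\sigma$. The matrix $W^{(1)}$ is block diagonal with blocks

$$\begin{pmatrix}1&\eta&0\\1&0&0\\1&0&\eta\end{pmatrix}.$$

A block and its inverse have squared Frobenius norms $3+2\eta^2$ and $1+4\eta^{-2}$. The singular values thus lie in $[\eta/3,2]=[2/\kappa,2]$.

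Let $G$ be the event that $|\xi_v|,|\xi'_v|\le2\sqrt{q\log n}$ for every $v$. It is independent of the $t_v$, and

$$\Pr(G^c)\le2d\,n^{-2q}\le n^{-q}. \tag{5}$$

Define

$$A=A(x)=\{v\in V:h_v>0\},\qquad z=z(x)=Z-\sum_{v\in V}\varphi_v-\sum_{v\in\mathcal P}(g_v+g'_v).$$

On $G$, every subtracted term is nonnegative, so $z\le Z$. Since $Z=(k+1)(2k+1)\delta$, Lemma 3(b) and (c) show that, on $G$,

$$z>0\quad\Longrightarrow\quad|A|\le k\ \text{ and }\ h_v>\delta\text{ for all }v\in A. \tag{6}$$

**Step 2: the second layer.** Take $T_j$ and $a_j$ from Lemma 5. The expression $z-M\sum_{v\in T_j}h_v$ is an affine function of the first-layer outputs other than $(h_v)_{v\in\mathcal P}$. Let $U_j$ be its coefficient vector. Its entries have absolute value at most $M$. By (3), Lemma 4 applies with $\Lambda=M^2d$ and $R=n^2$. Put

$$\zeta_j=z-M\sum_{v\in T_j}h_v+\sum_{v\in\mathcal P}\gamma_{j,v}h_v,\qquad f_\sigma=\sum_{j=1}^m a_j\,\psi(\zeta_j/n^2).$$

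This is a network of the form (1). The rows of $W^{(2)}$ are orthonormal, and every entry of $\theta^{(2)}$ equals $-\lambda$.

We claim that

$$\psi(\zeta_j)=\psi(z)\,\mathbf 1[A\cap T_j=\emptyset]\qquad\text{on }G. \tag{7}$$

Suppose first that $h_v>0$ for some $v\in\mathcal P$. By Lemma 3(b), we have $g_v-h_v\ge Z$ for this cell, and the same difference is nonnegative for every other cell. Since all entries of $\gamma_j$ are at most $1$,

$$\max\{z,\zeta_j\}\le Z-\sum_{v\in\mathcal P}(g_v-h_v)\le0.$$

Both sides of (7) then vanish.

In the remaining case, $\zeta_j=z-M\sum_{v\in T_j}h_v$. Now (7) is immediate if $z\le0$ or $A\cap T_j=\emptyset$. If $z>0$ and $A\cap T_j\ne\emptyset$, then (6) gives $\zeta_j\le Z-M\delta=0$. This proves (7).

Define

$$r(x)=\mathbf 1_G\,\mathbf 1[A\text{ is a transversal}]\,\frac{\psi(z)}Z\in[0,1].$$

This function does not depend on $\sigma$. Let $\chi_\sigma(x)=Q(\sigma_A)$ if $A$ is a transversal, and let $\chi_\sigma(x)=0$ otherwise. Combining (6), (7) and Lemma 5, we obtain the exact identity

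$$f_\sigma=\lambda\,r\,\chi_\sigma\qquad\text{on }G. \tag{8}$$

**Step 3: membership in $\mathcal N(d,m,\kappa)$.** Conditions 1–3 follow from Steps 1 and 2, Lemma 3 and (3). There are at most $(k+1)n$ cells. For any fixed set of cells, the probability that $G$ holds and all of them have $t_v\le c$ is therefore at least

$$\tfrac12(1-1/n)^{(k+1)n}\ge\tfrac12e^{-2(k+1)}\ge n^{-1/4}. \tag{9}$$

For the first layer, condition 4 follows from Lemma 3. A second-layer neuron is positive if $G$ holds and all $t_v\le c$, since then $\zeta_j=Z$. It is zero if $G$ holds and $h_v>0$ for a fixed $v\in\mathcal P$. These events have probabilities at least $n^{-1/4}$ and $p/2$, respectively, so condition 4 holds for the second layer too.

For a transversal $S$, consider the event that $G$ holds, $h_v\ge H'$ for $v\in S$, and $t_v\le c$ for all other cells. On this event $A=S$, and Lemma 3(a) and (d) give

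$$z\ge Z-k(2k+3)\delta=\delta.$$

Thus $r\ge1/M$ there. These $n^k$ events are disjoint. By (4) and (9),

$$E[r^2]\ge M^{-2}(np)^k\,n^{-1/4}\ge M^{-2}n^{-7/12}\ge n^{-1}. \tag{10}$$

Hence $\|f_\sigma\|^2\ge\lambda^2/n\ge d^{-6}$, which is condition 5.

**Step 4: weak learning gives a correlation.** The first-layer biases are positive, so the vector of first-layer outputs has length at most $|W^{(1)}x|\le2|x|$. It follows that

$$|f_\sigma(x)|\le\sqrt m\,(2|x|+\sqrt m\,\lambda)\le\sqrt m\,(2|x|+1).$$

Thus $E[f_\sigma^4]^{1/2}=O(md)$, which is at most $n^2$. By the Cauchy–Schwarz inequality, (5) and (3),

$$E[f_\sigma^2\mathbf 1_{G^c}]\le n^{2-q/2}\le n^{-8}\le\lambda^2n^{-3}.$$

Together with (8), this gives $\|f_\sigma\|^2\le\lambda^2(E[r^2]+n^{-3})$.

Suppose that $\hat f$ satisfies (2) for $f=f_\sigma$, and let $\bar f$ be $\hat f/\lambda$ clipped to $[-1,1]$. Clipping does not increase the distance to $r\chi_\sigma$. Since $r$ vanishes outside $G$,

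$$E[r^2]-2E[\bar f\,r\chi_\sigma]\le E\big[\mathbf 1_G(\bar f-r\chi_\sigma)^2\big]\le\frac{\|\hat f-f_\sigma\|^2}{\lambda^2}\le(1-d^{-1})E[r^2]+n^{-3}.$$

By (10) and (3), we conclude that

$$E[\bar f\,r\chi_\sigma]\ge\frac12\Big(\frac1{nd}-n^{-3}\Big)\ge n^{-3}. \tag{11}$$

**Step 5: generating Gaussian inputs.** Given a uniform transversal $S$, draw an independent $x'\sim N(0,I_d)$. If $A(x')$ is not a transversal, set $x=x'$. Otherwise, in each block, exchange the input triple of the cell in $A(x')$ with that of the cell in $S$, and call the result $x$.

For fixed transversals $S'$ and $S$, this exchange is a permutation of coordinates that maps $\{A=S'\}$ onto $\{A=S\}$. Hence these events have equal Gaussian measure. Moreover, given $S$ and $A(x')=S'$, the vector $x$ is a standard Gaussian conditioned on $A=S$. Averaging over $S$ gives a standard Gaussian conditioned on $A$ being a transversal. Consequently $x\sim N(0,I_d)$, and $A(x)=S$ whenever $r(x)\ne0$.

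**Step 6: the distinguisher.** We may assume that $s\ge20$ is an integer. Take $k$ and $Q$ from Assumption A for the exponent $s+1$, and put $q=s+1$. Then $m$ and $\kappa$ depend only on $s$. Suppose that some algorithm weakly learns $\mathcal N(d,m,\kappa)$ in time $d^s$ for all large $d$.

We are given $N^{s+1}$ pairs $(S_i,y_i)$ from one of the two distributions in Assumption A. Put $n=\lfloor N/k\rfloor$, and fix disjoint blocks $V_1,\dots,V_k\subset\{1,\dots,N\}$ of size $n$. Note that $d\le6N$.

Keep only the pairs with $S_i\in V_1\times\dots\times V_k$. Each pair is kept independently with probability at least $(2k)^{-k}$, and the kept tuples are independent uniform transversals. With probability $1-o(1)$ there are at least $d^s+n^7$ of them. If there are fewer, reject.

For each kept pair $(S,y)$, generate $x$ as in Step 5 and form the example

$$\big(x,\ \lambda\,r(x)\,y\big).$$

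Give the learner the first layer and the first $d^s$ examples, and let $\hat f$ be its output. Any run or evaluation that fails or exceeds the time bound is stopped and given the value zero. Accept if the average of $\bar f(x)r(x)y$ over the next $n^7$ examples is at least $n^{-3}/2$. This procedure takes polynomial time and does not use $\sigma$.

Suppose that $y_i=Q(\sigma_{S_i})$, and condition on $\sigma$. By Step 5, the examples are independent copies of $(x,\lambda r(x)\chi_\sigma(x))$. By (5) and (8), all training labels agree with $f_\sigma$ except with probability at most $d^sn^{-q}=o(1)$. So (2), and hence (11), holds with probability at least $3/4-o(1)$. Given $\hat f$, the test average has variance at most $n^{-7}$. By Chebyshev's inequality, it differs from its mean by $n^{-3}/2$ or more with probability at most $4/n$. We therefore accept with probability at least $3/4-o(1)$.

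Suppose instead that the $y_i$ are independent uniform signs. Given $\hat f$, the test average has mean zero and variance at most $n^{-7}$, so we accept with probability at most $4/n$.

The advantage is at least $3/4-o(1)$, which contradicts Assumption A. Theorem 1 follows. □

## 4 Proof of Theorem 2

We apply the usual second-moment argument for parities [9, 10] to the networks of Section 3. Take $q=k$ and $Q(\beta)=(-1)^{\beta_1+\dots+\beta_k}$, so that $\kappa=2400k^{7/2}$. Let $\sigma\in\{0,1\}^V$ be uniform.

The variables $Q(\sigma_S)$, indexed by the $n^k$ transversals, are orthonormal. By Step 5, each event $\{A=S\}$ has probability at most $n^{-k}$. Hence every measurable $F:\mathbb R^d\to[-1,1]$ that does not depend on $\sigma$ satisfies

$$E_\sigma\Big[\big(E_x[F\chi_\sigma]\big)^2\Big]=\sum_S\big(E_x[F\,\mathbf 1[A=S]]\big)^2\le n^{-k}. \tag{12}$$

Since $d\le n^{5/4}$, it suffices to consider at most $n^{k/4}$ queries of tolerance $\tau=n^{-k/4}$. For a query $\Phi$, put

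$$\Phi_\pm(x)=\tfrac12\big(\Phi(x,\lambda r(x))\pm\Phi(x,-\lambda r(x))\big).$$

Then $\Phi(x,\lambda r\chi_\sigma)=\Phi_++\Phi_-\chi_\sigma$. By (5) and (8),

$$\big|E_x[\Phi(x,f_\sigma(x))]-E_x[\Phi_+]\big|\le\big|E_x[\Phi_-\chi_\sigma]\big|+2n^{-k}.$$

As $2n^{-k}\le\tau/2$, (12) and Markov's inequality show that $E_x[\Phi_+]$ is a valid answer, except with probability at most $4n^{-k}/\tau^2=4n^{-k/2}$ over $\sigma$. Let the oracle give this answer whenever it is valid, and the exact expectation otherwise.

Fix the random bits of the algorithm, and consider the run in which every query is answered by $E_x[\Phi_+]$. Its queries and its output $\hat f$ do not depend on $\sigma$. By a union bound, the actual run differs from it with probability at most $4n^{-k/4}$. Applying (12) to $F=\bar f\,r$, we see that this $\hat f$ satisfies (11) with probability at most $n^{6-k}$.

By Step 4, the success probability, averaged over $\sigma$ and the random bits, is at most

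$$4n^{-k/4}+n^{6-k}<\frac34.$$

The algorithm therefore fails to weakly learn some $f_\sigma\in\mathcal N(d,m,\kappa)$. □
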